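\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\tO}{\widetilde{O}}

\title{Hybrid Quantum-Classical Hamiltonian Learning\\ from Nearly Optimally Many Measurements of Each Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

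\begin{abstract}
The thermal expectation values of the $m$ terms of a lattice Hamiltonian determine its coefficients. We ask how often each term must be measured to recover every coefficient to accuracy $\epsilon$. At low temperature in two or more dimensions, the known bounds were $O(m/\epsilon^2)$ and $\Omega(\epsilon^{-2}\log m)$. We show that the answer is $m+\epsilon^{-2}$, up to powers of $\log m$. The upper bound holds at every fixed temperature. It is attained by a hybrid quantum-classical gradient method that solves the maximum-entropy equations at complex coefficients, with polynomially many calls to a trusted Gibbs-state preparer. The same bound counts copies of the unknown state when every qubit is measured in a random Pauli basis. For $\epsilon\le m^{-1/2}\log^{-2}m$, this number of copies is optimal up to a constant among all measurements. The main tool is a stability estimate for the Hessian of the quantum log-partition function that needs no decay of correlations. The lower bound uses a two-dimensional ferromagnet in which one coefficient is hidden by the uncertainty in the others.
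\end{abstract}

\section{Introduction}
The couplings of a many-body system are seldom known in advance. Inferring them from measurements is a basic step in calibrating quantum simulators and in testing models of materials. In thermal equilibrium, one has copies of the Gibbs state $\rho_\mu=e^{-\beta H(\mu)}/Z_\beta(\mu)$ of
\begin{equation}
H(\mu)=\sum_{\ell=1}^m\mu_\ell E_\ell,\qquad \mu\in[-1,1]^m,
\end{equation}
where the $E_\ell$ are known local Pauli operators. The simplest data to collect are the expectation values $e_\ell=\tr(\rho_\mu E_\ell)$. Anshu, Arunachalam, Kuwahara and Soleimanifar~\cite{AAKS} recover $\mu$ from them by the maximum-entropy program
\begin{equation}\label{eq:maxent}
\mu=\operatorname{argmin}_\nu\ \log Z_\beta(\nu)+\beta\sum_\ell\nu_\ell e_\ell .
\end{equation}
Wang, Li and Wang~\cite{WLW} define the Hamiltonian learning problem (HLP) as that of finding every $\mu_\ell$ to accuracy $\epsilon$ from the $e_\ell$. They run gradient descent on \eqref{eq:maxent} and evaluate the gradients on a trusted quantum device. Their Propositions~3 and~4 bound the error and the cost of one gradient evaluation. They treat the $e_\ell$ as exact and study the final coefficients numerically.

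In an experiment, each $e_\ell$ is estimated from some number $N$ of measurements. At high temperature~\cite{HKT} and for spin chains~\cite{KG}, $N=O(\epsilon^{-2}\log m)$ suffices, which matches the lower bound of Haah, Kothari and Tang~\cite{HKT}. Both analyses rest on decay of correlations. For general lattices at low temperature, the best bound we know is $N=O(m/\epsilon^2)$, due to Ji and Wang~\cite{JW}, who improved the $O(m^3\epsilon^{-2}\log m)$ of~\cite{AAKS}. Their bound is optimal for Euclidean error, but for HLP it leaves a gap of almost a factor $m$.

A second line of work uses richer data than the $e_\ell$~\cite{BLMT,CAN,Berg,Yang}. On lattices it reaches $O(\epsilon^{-2}\operatorname{polylog}(1/\epsilon)\log m)$ copies in polynomial time, by measuring observables whose supports grow with $\beta$ and $1/\epsilon$.

In this paper we close the gap for HLP. At every fixed temperature, and with failure probability $\eta$,
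\begin{equation}\label{eq:N}
N=O\big((m\log^4m+\epsilon^{-2})\log(m/\eta)\big)
\end{equation}
measurements of each term suffice. Conversely, if the terms are measured separately as in~\cite{WLW}, then $m/\operatorname{polylog}m$ measurements of each can be necessary in two dimensions, even at constant accuracy.

The difficulty in the upper bound is bias. The solution of \eqref{eq:maxent} depends nonlinearly on $m$ noisy inputs, and their second-order effects can add up in a single coefficient. We cancel these effects by averaging the data with complex weights. Removing bias with imaginary noise is an old idea~\cite{Stef,SC}, and there is a large literature on bias reduction for smooth functionals~\cite{Kol,ZLZ,Lin}. We do not claim the weighting as a contribution. What is missing in the present problem is smoothness. At phase coexistence, $Z_\beta$ can vanish at complex points within Euclidean distance $O(m^{-1/2})$ of $\mu$, whereas the statistical error has length about $\sqrt{m/N}$. We therefore find a larger region, adapted to the state, on which the Hessian of $\log Z_\beta$ is nearly constant, and we show that the solution stays inside it.

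The contributions are as follows.
\begin{enumerate}
\item We prove that the Hessian of $\log Z_\beta$ is stable under complex perturbations, for noncommuting Hamiltonians in any phase (Proposition~\ref{prop:hess}).
\item We give a hybrid algorithm with an end-to-end guarantee under \eqref{eq:N} (Theorem~\ref{thm:upper}). For $\epsilon\le m^{-1/2}\log^{-2}m$, it attains the optimal $O(\epsilon^{-2}\log(m/\eta))$ copies with single-qubit measurements.
\item We prove a lower bound that matches \eqref{eq:N} up to powers of $\log m$ (Theorem~\ref{thm:lower}). It shows that the one-dimensional stability theorem of Kim and Garc\'ia-Pintos~\cite{KG} fails in two dimensions.
\end{enumerate}

\textbf{Organization.} Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} develops the algorithm, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes. Complete proofs are in the Supplementary Material.

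\section{Problem Statement}\label{sec:problem}
The qubits occupy a finite subset of $\ZZ^D$. The $E_\ell$ are distinct nonidentity Pauli operators whose supports have diameter at most $r_0$. Hence each term overlaps at most $d=d(D,r_0)$ terms, itself included. We take $m\ge3$, $0<\epsilon\le1$ and $0<\eta\le1/2$, and write $\ve=(e_1,\dots,e_m)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm.

\begin{definition}[Round]\label{def:round}
A round of measurements with constant $b$ is a random vector $X\in\RR^m$ such that $\EE X=\ve$, $\|X\|_\infty\le b$, and
\[
\Var(u\cdot X)\le b\big(\Var_{\rho_\mu}(H(u))+|u|^2\big)\qquad\text{for all }u\in\RR^m .
\]
\end{definition}

We have two examples in mind.
\begin{itemize}
\item \emph{Separate measurement.} Each $E_\ell$ is measured once, on its own copy of $\rho_\mu$, and $X_\ell$ is the outcome. Here $b=1$.
\item \emph{Random Pauli measurement}~\cite{HKP}. Each qubit of one copy is measured in an independent uniform Pauli basis. If the bases match $E_\ell$, then $X_\ell$ is $3^{|\operatorname{supp}E_\ell|}$ times the product of the outcomes on its support. Otherwise $X_\ell=0$. For terms with disjoint supports, the covariance of $X_\ell$ and $X_{\ell'}$ is the thermal one. Overlapping pairs change the variance by $O(|u|^2)$. So a single copy gives a round with $b=b(D,r_0)$.
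\end{itemize}

\begin{definition}[HLP from $N$ rounds]
Given $\beta$, the terms $E_\ell$, and $N$ independent, identically distributed rounds, output $\widehat\mu$ such that $\|\widehat\mu-\mu\|_\infty\le\epsilon$ with probability at least $1-\eta$.
\end{definition}

The letters $c,C$ and the constants in $O(\cdot)$ denote positive numbers that depend only on $\beta,D,r_0,b$. They may change from line to line. We put
\[
A_\nu=-\beta H(\nu),\qquad \psi(\nu)=\log\tr e^{A_\nu},\qquad \Gamma(\nu)=\nabla^2\psi(\nu).
\]
Then $\nabla\psi(\mu)=-\beta\ve$. Both $\nabla\psi$ and $\Gamma$ are holomorphic on $\CC^m$ away from the zeros of $Z_\beta$. We use the strong convexity theorem of Ji and Wang~\cite[Theorem~1.1]{JW}: for the Hamiltonians above and every $\beta>0$, there is $\alpha=\alpha(\beta,D,r_0)>0$ such that
\begin{equation}\label{eq:sc}
\Gamma(x)\succeq\alpha I\qquad\text{for all }x\in[-2,2]^m .
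\end{equation}
The upper bound uses the lattice only through $d$ and \eqref{eq:sc}.

\section{Main results}\label{sec:main}
We first describe the region in which $\psi$ is well behaved. We then define the estimator, and finally show how a hybrid algorithm computes it.

\subsection{Log-partition function at complex coefficients}
Let $r\in(0,1/2]$ be the constant of Lemma~\ref{lem:conj} below. For $x\in[-2,2]^m$, consider the symmetric convex body
\[
\mathcal B_x=\{y\in\RR^m:\ |y|\le r,\ \ \psi(x+y)+\psi(x-y)-2\psi(x)\le1\}.
\]
It defines a norm on $\CC^m$ by
\[
\|v\|_x=\inf\{t>0:\ \re(e^{i\phi}v)\in t\mathcal B_x\text{ for all real }\phi\}.
\]
A real perturbation is short in this norm if, with either sign, it changes the state little in relative entropy. Its operator norm may still grow with $m$.

\begin{proposition}[Hessian stability]\label{prop:hess}
There is $\Lambda=C\log^2m$ with the following property. If $x\in[-2,2]^m$, $v\in\CC^m$ and $\|v\|_x\le1/\Lambda$, then $Z_\beta(x+v)\ne0$, $\|\nabla\psi(x+v)\|_\infty\le C$, and
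\[
\big\|\Gamma(x)^{-1/2}\,\Gamma(x+v)\,\Gamma(x)^{-1/2}-I\big\|\le\tfrac12 .
\]
\end{proposition}
\noindent\emph{Sketch of Proof.} Locality gives a reverse Golden--Thompson inequality, so a short real perturbation has exponential tails in the Gibbs state. This limits how fast it can change a thermal variance. A harmonic-measure estimate carries the bound to complex perturbations. See Appendix~\ref{app:hess}.

\subsection{Coefficient estimation}
Let $K=\lceil2\log m\rceil+1$, and enlarge the constant in $\Lambda$ so that $\Lambda\ge K$. Define $w_1,\dots,w_K\in\CC$ by factoring the truncated exponential series:
\begin{equation}\label{eq:weights}
\prod_{j=1}^K(1+w_jt)=\sum_{i=0}^K\frac{t^i}{i!}.
\end{equation}
It is classical that these numbers sum to $1$ and that their power sums of orders $2,\dots,K$ vanish. Discarding fewer than $K$ rounds, write $N=KT$ and label the rounds $X_{t,j}$. Set
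\begin{equation}\label{eq:z}
z=\frac1T\sum_{t=1}^T\sum_{j=1}^Kw_jX_{t,j}.
\end{equation}
We solve the stationarity equation of \eqref{eq:maxent} with $z$ in place of $\ve$.

\begin{proposition}[Sample complexity]\label{prop:sample}
Let $N\ge Cm\Lambda^2\log(m/\eta)$. With probability at least $1-\eta/2$, there is $v\in\CC^m$ such that
\[
\nabla\psi(\mu+v)+\beta z=0,\qquad \|v\|_\mu\le\frac1{400\Lambda},\qquad \|v\|_\infty\le C\sqrt{\frac{\log(m/\eta)}N}.
\]
\end{proposition}
\noindent\emph{Sketch of Proof.} We add the noise of the $T$ blocks one at a time and follow the solution. The weights make it almost a martingale. Its increments have small variance in every direction, and this keeps it in the region of Proposition~\ref{prop:hess}. See Appendix~\ref{app:sample}.

\subsection{Hamiltonian learning algorithm}
The equation may have other complex solutions, and the region in Proposition~\ref{prop:sample} depends on the unknown $\mu$. We use a convex test that depends only on the data. Let $\bar\ve$ be the ordinary mean of the rounds, let $L(x)=\psi(x)+\beta\bar\ve\cdot x$, and let $J=10\Lambda$. Define
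\begin{align*}
\mathcal D&=\{x+iy:\ x\in[-2,2]^m,\ y\in\RR^m,\ |y|\le r/J\},\\
Q(x+iy)&=\tfrac12\big[L(x+Jy)+L(x-Jy)\big]-\min_{[-2,2]^m}L .
\end{align*}
Algorithm~\ref{alg} alternates between reducing $Q$ and solving the equation, in the manner of Polyak's switching method~\cite{Polyak}.

\begin{algorithm}[ht]
\caption{Hybrid Hamiltonian learning with complex weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\beta$, the terms $E_\ell$, $N$ rounds, accuracy $\epsilon$.
\ENSURE An estimate of $\mu$.
\STATE Compute $\bar\ve$ and $z$. Set $\nu=0$ and $\gamma=c/(m\Lambda^2)$.
\FOR{$Cm^2\Lambda^2\log(m/\epsilon)$ steps}
\STATE Estimate $Q(\nu)$ to within $1/10$.
\STATE If the estimate exceeds $2/5$, let $g=\nabla_xQ(\nu)+i\nabla_yQ(\nu)$. Otherwise let $g=\nabla\psi(\nu)+\beta z$.
\STATE Compute $\widehat g$ with $|\widehat g-g|\le c\epsilon/m$.
\STATE Replace $\nu$ by the Euclidean projection of $\nu-\gamma\widehat g$ onto $\mathcal D$.
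\ENDFOR
\RETURN $\re\nu$.
\end{algorithmic}
\end{algorithm}

Lines 3 and 5 use a \emph{trusted device}. Given a real $p\in[-3,3]^m$, it prepares $\rho_p$ to within trace distance $c(\epsilon/m)^C$. Gradients at complex points are obtained by extrapolation from real points.

\begin{theorem}\label{thm:upper}
For every $\beta>0$, Algorithm~\ref{alg} solves HLP from any
\[
N\ge C\,(m\log^4m+\epsilon^{-2})\log(m/\eta)
\]
rounds. After line 1, its classical running time and its number of calls to the trusted device are polynomial in $m$, $1/\epsilon$ and $\log(1/\eta)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With random Pauli measurements, $N$ is the number of copies of $\rho_\mu$. For $\epsilon\le m^{-1/2}\log^{-2}m$, it matches the worst-case lower bound $\Omega(\epsilon^{-2}\log(m/\eta))$ of~\cite{HKT}, which allows arbitrary measurements.

\begin{remark}
The variational subroutines of~\cite{WLW} are one candidate for the trusted device. We do not prove that Gibbs states can be prepared efficiently, and inverting mean parameters is computationally hard in general~\cite{Mon,BGS}. The bound on $N$ is unconditional, since exact diagonalization can replace the device at an exponential cost in time.
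\end{remark}

\section{Lower Bound}\label{sec:lower}
Both terms in Theorem~\ref{thm:upper} are needed, already for commuting Hamiltonians in the plane.

\begin{theorem}\label{thm:lower}
There are absolute constants $\beta_0$ and $r_0$ such that the following holds for every $\beta\ge\beta_0$ and all sufficiently large $m$. There is a family of $m$ terms of range $r_0$ on $\ZZ^2$, each a product of at most three Pauli $Z$ operators, for which every estimator that solves HLP from $N$ rounds of separate measurement, with $\epsilon\le1/(2\beta)$ and $\eta=1/3$, has
\[
N\ge c\left(\frac m{\log^Cm}+\frac{\log m}{\epsilon^2}\right).
\]
\end{theorem}
\noindent\emph{Sketch of Proof.} Ferromagnetic sheets store about $\log_2 m$ hidden bits together with all their parities. Weak random fields on the parities freeze the first bit to a value $s$. By moment matching, the measured means do not reveal $s$. One strong field, whose sign is set by $s$, cancels the only direct signal of the frozen bit. Learning that field would reveal $s$. See Appendix~\ref{app:lower}.

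\begin{remark}
For chains, \cite[Theorem~2]{KG} gives an estimator with $\|\widehat\mu-\mu\|_\infty\le A\|\bar\ve-\ve\|_\infty$, where $A$ does not depend on $m$. Such a bound yields $N=O(A^2\epsilon^{-2}\log m)$ by Hoeffding's inequality. So Theorem~\ref{thm:lower} forces $A\ge\sqrt m/\operatorname{polylog}m$ in two dimensions.
\end{remark}

\section{Conclusion}\label{sec:concl}
At low temperature in dimension at least two, learning each coefficient from separately measured terms takes $m+\epsilon^{-2}$ measurements per term in the worst case, up to powers of $\log m$. A hybrid gradient method attains this rate without any assumption on correlations.

Three questions remain open here. The lower bound concerns separate measurement, so it does not show that the term $m$ is needed for the joint outcomes of random Pauli measurements. We have not optimized the dependence on $\beta$. We have also not optimized the polynomial number of calls to the trusted device.

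\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof for Proposition~\ref{prop:hess}}\label{app:hess}
We write $\|\cdot\|_1$ for the $\ell_1$ norm of a vector and for the trace norm of an operator. For real $x,y$, put
\[
S_x(y)=\psi(x+y)-\psi(x)-y\cdot\nabla\psi(x).
\]
This function of $y$ is convex, nonnegative and zero at the origin. The second difference that defines $\mathcal B_x$ equals $S_x(y)+S_x(-y)$, and it is at most $2\beta\|y\|_1$. Hence
\begin{equation}\label{eq:norms}
\|\re v\|_x,\ \|\im v\|_x\le\|v\|_x\le C\|v\|_1,\qquad S_x(y)\le\|y\|_x\quad\text{if }\|y\|_x\le1 .
\end{equation}

We also need a standard trace inequality. Let $\re G$ and $\im G$ be the Hermitian matrices with $G=\re G+i\im G$. If $G(t)$ is continuous, $Y'(t)=G(t)Y(t)$ and $Y(0)=I$, then
\begin{equation}\label{eq:holder}
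\|Y(1)\|_1\le\max_{0\le t\le1}\tr e^{\re G(t)} .
\end{equation}
Indeed, $Y(1)$ is the limit as $p\to\infty$ of the ordered product of the factors $e^{\re G(j/p)/p}e^{i\im G(j/p)/p}$, $1\le j\le p$. The $j$th factor has Schatten $p$-norm $(\tr e^{\re G(j/p)})^{1/p}$, so H\"older's inequality applies.

\begin{lemma}\label{lem:conj}
There is a constant $r\in(0,1/2]$ such that, for $x\in[-3,3]^m$ and $u\in\RR^m$:
\begin{enumerate}
\item[(a)] $\|[A_u,[A_u,A_x]]\|\le C|u|^2$;
\item[(b)] $\tr(\rho_xe^{A_u})\le2e^{\psi(x+u)-\psi(x)}$ if $|u|\le r$;
\item[(c)] $\|[A_u,[A_u,\rho_x]]\|_1\le C|u|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We count nested commutators as in~\cite{AKL}. For $j\ge2$, expand $\ad_{A_u}^j(A_x)$ into terms
\[
(-\beta)^{j+1}x_{a_0}u_{a_1}\cdots u_{a_j}[E_{a_j},\dots[E_{a_1},E_{a_0}]\dots].
\]
A term vanishes unless each $E_{a_i}$ with $i\ge1$ overlaps an earlier one. Among such triples $(a_0,a_1,a_2)$, a given value of $a_1$ occurs at most $2d^2$ times, and so does a given value of $a_2$. Hence the sum of $|u_{a_1}u_{a_2}|\le(u_{a_1}^2+u_{a_2}^2)/2$ over the triples is at most $2d^2|u|^2$. Each later index $a_i$ has at most $id$ choices. Therefore
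\[
\|\ad_{A_u}^j(A_x)\|\le3\beta\,j!\,(2\beta d|u|)^j\qquad(j\ge2).
\]
This gives (a). The odd commutators are anti-Hermitian. Summing the even ones, we can choose $r$ so that
\[
\|\re(e^{tA_u}A_xe^{-tA_u})-A_x\|\le\log2\qquad\text{for }|u|\le r,\ 0\le t\le1 .
\]
For (b), apply \eqref{eq:holder} to $Y(t)=e^{tA_u}e^{tA_x}$, whose generator is $A_u+e^{tA_u}A_xe^{-tA_u}$.

For (c), apply \eqref{eq:holder} with the constant generator $e^{A_u}A_xe^{-A_u}$. This gives $\|e^{A_u}\rho_xe^{-A_u}\|_1\le2$ when $|u|\le r$. Unitary conjugation preserves the trace norm. So for any $u\neq0$, the entire function $s\mapsto e^{sA_u}\rho_xe^{-sA_u}$ has trace norm at most $2$ on the disk $|s|\le r/|u|$. Cauchy's estimate for its second derivative at $0$ gives (c).
\end{proof}

\begin{lemma}\label{lem:var}
For $x\in[-3,3]^m$ and $u\in\RR^m$, we have $u^T\Gamma(x)u\le\Var_{\rho_x}(A_u)$. If $x\in[-2,2]^m$, then also $\Var_{\rho_x}(A_u)+|u|^2\le Cu^T\Gamma(x)u$.
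\end{lemma}
\begin{proof}
This is the comparison of Harris~\cite{Harris}. Let $U=A_u-\tr(\rho_xA_u)$. Work in an eigenbasis of $\rho_x$, with eigenvalues $p_i$, and put $\omega_{ij}=\log(p_i/p_j)$. Duhamel's formula gives
\[
u^T\Gamma(x)u=\sum_{i,j}|U_{ij}|^2\,\frac{p_i-p_j}{\omega_{ij}},\qquad\text{while}\qquad \Var_{\rho_x}(A_u)=\sum_{i,j}|U_{ij}|^2\,\frac{p_i+p_j}2 .
\]
The first weight is read as $p_i$ when $p_i=p_j$. The ratio of the second weight to the first is $\frac\omega2\coth\frac\omega2\in[1,1+\omega^2/12]$, with $\omega=\omega_{ij}$. Moreover,
\[
\sum_{i,j}|U_{ij}|^2(p_i-p_j)\omega_{ij}=\tr\big(\rho_x[A_u,[A_u,A_x]]\big)\le C|u|^2 .
\]
So the variance lies between $u^T\Gamma(x)u$ and $u^T\Gamma(x)u+C|u|^2$. Now use \eqref{eq:sc}.
\end{proof}

\begin{lemma}\label{lem:real}
If $x\in[-2,2]^m$, $y_0\in\RR^m$ and $\|y_0\|_x\le1/(2\log m)$, then $\Gamma(x+y_0)\preceq C\,\Gamma(x)$.
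\end{lemma}
\begin{proof}
Let $y=(2\log m)y_0$, so that $\|y\|_x\le1$. Fix $u\in\RR^m$, put $U=A_u-\tr(\rho_xA_u)$, and define
\[
f(\tau)=\tr(\rho_{x+\tau y}U^2)+|u|^2\qquad(0\le\tau\le1/2).
\]
We claim that $|f'|\le(C\log m)f$. Fix $\tau$ and write $x'=x+\tau y$, $\rho=\rho_{x'}$ and $Y=A_y-\tr(\rho A_y)$. By \eqref{eq:norms},
\[
S_{x'}(y/2)+S_{x'}(-y/2)=S_x((\tau+\tfrac12)y)+S_x((\tau-\tfrac12)y)-2S_x(\tau y)\le2 .
\]
So Lemma~\ref{lem:conj}(b) gives
\begin{equation}\label{eq:tail}
\tr(\rho\,e^{\pm Y/2})\le2e^2 .
\end{equation}

Next we use quantum belief propagation~\cite{Hastings,AAKS}. The derivative of $\rho$ in $\tau$ has entries $Y_{ij}(p_i-p_j)/\omega_{ij}$ in the eigenbasis of $\rho$. The function
\[
\frac{\tanh(\omega/2)}{\omega/2}=\sum_{j=1,3,5,\dots}\frac8{\omega^2+\pi^2j^2}
\]
is the characteristic function of a probability measure $\pi_0$, a mixture of Laplace laws. With $Y_t=\rho^{it}Y\rho^{-it}$, the derivative is therefore $\frac12\int(\rho Y_t+Y_t\rho)\,d\pi_0(t)$. Hence
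\[
f'(\tau)=\int\tr(WY_t)\,d\pi_0(t),\qquad W=\tfrac12(\rho U^2+U^2\rho)=U\rho U+\tfrac12[U,[U,\rho]].
\]
Lemma~\ref{lem:conj}(c) gives $\|W\|_1\le Cf(\tau)$.

Split $Y_t=Y'+Y''$ by its spectrum, where $Y'$ keeps the eigenvalues of modulus at most $8\log m$. Then $|\tr(WY')|\le(C\log m)f(\tau)$. The observables $Y_t$ and $Y$ have the same distribution in $\rho$, so \eqref{eq:tail} gives $\tr(\rho Y''^2)\le C/m^2$. Since $\|U\|^2\le4\beta^2m|u|^2$,
\[
|\tr(WY'')|\le\|U\|^2\,\|Y''\rho\|_1\le\|U\|^2\sqrt{\tr(\rho Y''^2)}\le C|u|^2 .
\]
This proves the claim. Gronwall's inequality gives $f(1/(2\log m))\le Cf(0)$. By Lemma~\ref{lem:var}, the left side is at least $u^T\Gamma(x+y_0)u$, and $f(0)\le Cu^T\Gamma(x)u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hess}]
Consider the entire function $F(v)=Z_\beta(x+v)e^{-\psi(x)-v\cdot\nabla\psi(x)}$, which has $F(0)=1$. For $\|v\|_x\le1$, \eqref{eq:holder} and \eqref{eq:norms} give $|F(v)|\le e^{S_x(\re v)}\le e$. By the Schwarz lemma on complex lines,
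\[
|F(v)-1|\le(e+1)\|v\|_x\le\tfrac12\qquad\text{for }\|v\|_x\le\tfrac18 .
\]
So $\log F$ is holomorphic and bounded by $1$ on this ball. Coordinate vectors have norm at most $C$. By Cauchy's estimates, all entries of $\nabla\psi(x+v)$ and $\Gamma(x+v)$ are bounded by $C$ when $\|v\|_x\le1/16$. By \eqref{eq:sc}, the matrix
\[
G(v)=\Gamma(x)^{-1/2}\,\Gamma(x+v)\,\Gamma(x)^{-1/2}
\]
then satisfies $\|G(v)\|\le Cm$.

Now let $\|v\|_x\le1/(48\log^2m)$, and consider $G(\re v+\tau\im v)$ for $\tau$ in the upper half of the disk $|\tau|\le2\log m$. Its argument has norm at most $1/(16\log m)$. Hence $\|G\|\le Cm$ on the arc, and $\|G\|\le C$ on the diameter by Lemma~\ref{lem:real}. Seen from $\tau=i$, the arc has harmonic measure $\frac4\pi\arctan\frac1{2\log m}\le\frac1{\log m}$. Since $\log\|G\|$ is subharmonic in $\tau$,
\[
\|G(v)\|\le Cm^{1/\log m}=Ce .
\]
Finally $G(0)=I$, so the Schwarz lemma gives $\|G(v)-I\|\le(C\log^2m)\|v\|_x$ on this smaller ball.
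\end{proof}

\section{Proof for Proposition~\ref{prop:sample}}\label{app:sample}
Write $\Gamma=\Gamma(\mu)$ and $\lambda=\log(m/\eta)$, and let $G$ be as above with $x=\mu$. Since $K\le\Lambda$, the hypothesis gives $T\ge Cm\Lambda\lambda$, with a constant as large as we wish. Put
\[
\Phi(v)=\nabla\psi(\mu+v)-\nabla\psi(\mu),\qquad \xi_t=-\frac\beta T\sum_{j=1}^Kw_j(X_{t,j}-\ve).
\]

\begin{lemma}\label{lem:noise}
We have $\sum_jw_j=1$, and each $\xi=\xi_t$ satisfies:
\begin{enumerate}
\item[(a)] $|\xi|\le C\sqrt m/T$;
\item[(b)] $\EE|u^T\Gamma^{-1/2}\xi|^2\le C|u|^2/(KT^2)$ for all $u\in\CC^m$;
\item[(c)] $\EE P(\xi)=0$ for every homogeneous holomorphic polynomial $P$ of degree between $1$ and $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking logarithms in \eqref{eq:weights} gives $\sum_j\log(1+w_jt)=t+O(t^{K+1})$. So $\sum_jw_j=1$, and $\sum_jw_j^i=0$ for $2\le i\le K$. For $|t|\le K/8$, the truncated series differs from $e^t$ by at most $2(e/8)^{K+1}<e^{-K/8}$, so it does not vanish. Thus $|w_j|\le8/K$. This gives (a). Together with independence, Definition~\ref{def:round} and Lemma~\ref{lem:var}, it gives (b).

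For $u\in\CC^m$, the $i$th cumulant of $u^T\xi$ is $(-\beta/T)^i\sum_jw_j^i$ times the $i$th cumulant of $u^T(X-\ve)$. It vanishes for $1\le i\le K$, and hence so does $\EE(u^T\xi)^i$. Powers of linear forms span the homogeneous polynomials, which proves (c).
\end{proof}

The equation to be solved is therefore $\Phi(v)=\xi_1+\dots+\xi_T$. The next lemma absorbs one block.

\begin{lemma}\label{lem:step}
Fix $v$ with $\|v\|_\mu\le1/(2\Lambda)$, and let $\xi=\xi_t$. There is $\delta=\delta(v,\xi)$ with $\Phi(v+\delta)=\Phi(v)+\xi$ such that
\[
|\delta|\le\frac{C\sqrt m}T,\qquad |\EE\delta|\le\frac C{KT^2},\qquad \EE|u^T\delta|^2\le\frac{C|u|^2}{KT^2}\quad(u\in\CC^m).
\]
\end{lemma}
\begin{proof}
\emph{Existence.} By \eqref{eq:norms} and Proposition~\ref{prop:hess}, $\|G(v+\delta)-I\|\le1/2$ whenever $\|\delta\|_1\le c/\Lambda$. This covers $|\delta|\le\varrho:=c/(\Lambda\sqrt m)$, and we may assume $\varrho\le1$. Consider the map
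\[
\delta\mapsto\delta-\Gamma^{-1}\big(\Phi(v+\delta)-\Phi(v)-\xi\big)
\]
on the ball $|\Gamma^{1/2}\delta|\le\sqrt\alpha\,\varrho$. It is a contraction with factor $1/2$ in the norm $|\Gamma^{1/2}\cdot|$. It preserves the ball for every $\xi\in\CC^m$ with $|\xi|\le\alpha\varrho/2$. Its fixed point is a uniform limit of iterates, so it is holomorphic in $\xi$, and it satisfies $|\delta|\le2|\xi|/\alpha$.

Set $\kappa=C_0m\Lambda/T$, where $C_0$ is a large constant. By the lower bound on $T$, we may assume $\kappa\le e^{-2}$. The random $\xi$ satisfies $2|\xi|/(\alpha\varrho)\le\kappa$, so the fixed point exists and obeys the first bound.

\emph{Mean.} Expand $\delta$ into homogeneous polynomials in $\xi$. There is no constant term, and by Cauchy's estimate the term of degree $j$ has norm at most $\kappa^j$. The terms of degree at most $K$ have mean zero. Since $\kappa^{K-1}\le m^{-4}$,
\[
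|\EE\delta|\le2\kappa^{K+1}\le\frac{2C_0^2\Lambda^2}{m^2T^2}\le\frac C{KT^2}.
\]

\emph{Variance.} Put $\tilde\delta=\Gamma^{1/2}\delta$ and $s=\sup_{|u|=1}\|u^T\tilde\delta\|_{L^2}<\infty$. The equation for $\delta$ reads $\Gamma^{-1/2}\xi=\int_0^1G(v+t\delta)\tilde\delta\,dt$. Expanding $G$ about $v$ gives
\begin{equation}\label{eq:expand}
\tilde\delta=\Gamma^{-1/2}\xi-(G(v)-I)\tilde\delta-\sum_{j\ge1}\frac1{j+1}\sum_{a\in[m]^j}\delta_{a_1}\cdots\delta_{a_j}\,G_a\tilde\delta,
\end{equation}
where $G_a=\partial_{a_1}\cdots\partial_{a_j}G(v)/j!$. Cauchy's estimate, with radius $c/(j\Lambda)$ in each of the $j$ directions, gives $\|G_a\|\le(C\Lambda)^j$. For a unit vector $u$, Cauchy--Schwarz gives
\[
\Big|\sum_a\delta_{a_1}\cdots\delta_{a_j}\,u^TG_a\tilde\delta\Big|^2\le|\delta|^{2j}\sum_a|u^TG_a\tilde\delta|^2 .
\]
The matrices $G_a$ are deterministic. So the right side has expectation at most
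\[
(C\sqrt m/T)^{2j}\,m^j\,(C\Lambda)^{2j}s^2\le\kappa^{2j}s^2 .
\]
Now \eqref{eq:expand} and Lemma~\ref{lem:noise}(b) give
\[
s\le\frac C{T\sqrt K}+\frac s2+s\sum_{j\ge1}\kappa^j\le\frac C{T\sqrt K}+\frac{3s}4 .
\]
Thus $s^2\le C/(KT^2)$, and the third bound follows from $\Gamma\succeq\alpha I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $v_0=0$. Set $v_t=v_{t-1}+\delta(v_{t-1},\xi_t)$ if $\|v_{t-1}\|_\mu\le1/(2\Lambda)$, and $v_t=v_{t-1}$ otherwise. Conditionally on the past, each increment obeys the three bounds of Lemma~\ref{lem:step}.

\emph{Maximum norm.} The conditional means sum to at most $C/N$ in norm. After they are subtracted, the real or imaginary part of any coordinate is a martingale. Its increments are bounded by $B_0=C\sqrt mK/N$, and its conditional variances sum to at most $V=C/N$. By Freedman's inequality~\cite{Freedman}, its final value exceeds $a$ in modulus with probability at most $2\exp(-a^2/(2V+2B_0a/3))$. Since $N\ge mK^2\lambda$, a union bound gives
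\begin{equation}\label{eq:inf}
\|v_T\|_\infty\le C\sqrt{\lambda/N}
\end{equation}
with probability at least $1-\eta/4$.

\emph{Local norm.} Let $R=4800\Lambda\lambda$, and let $y_t$ be one of the four processes $\pm\re v_t$, $\pm\im v_t$. With $F_\ell=-\beta(E_\ell-e_\ell)$, we have
\[
e^{S_\mu(y)}=\tr\exp\Big(\log\rho_\mu+\sum_\ell y_\ell F_\ell\Big).
\]
Passing from $Ry_{t-1}$ to $Ry_t$ adds $B=R\sum_\ell\Delta_\ell F_\ell$ to the exponent, where $\Delta=y_t-y_{t-1}$. We have $\|B\|\le CRm/T\le1$, so $e^B\preceq I+B+B^2$. Write $\EE_{t-1}$ for the conditional expectation. Lemma~\ref{lem:step} gives $\EE_{t-1}\Delta\Delta^T\preceq CI/(KT^2)$, and hence
\[
\EE_{t-1}B^2\preceq\frac{CR^2}{KT^2}\sum_\ell F_\ell^2\preceq\frac{CR^2m}{KT^2}I .
\]
It also gives $\|\EE_{t-1}B\|\le CR\sqrt m/(KT^2)$. By the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$,
\[
\EE_{t-1}e^{S_\mu(Ry_t)}\le\Big(1+\frac{CR^2m}{KT^2}\Big)e^{S_\mu(Ry_{t-1})}.
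\]
Therefore $\EE e^{S_\mu(Ry_T)}\le e^{CR^2m/N}\le e^\lambda$, where the last step uses $N\ge Cm\Lambda^2\lambda$. By Markov's inequality, $S_\mu(Ry_T)\le3\lambda$ for all four processes, except with probability $4e^{-2\lambda}\le\eta/4$.

Assume that this event and \eqref{eq:inf} hold, and let $y$ be $\re v_T$ or $\im v_T$. Since $800\Lambda=R/(6\lambda)$, convexity gives $S_\mu(\pm800\Lambda y)\le1/2$. Also $|800\Lambda y|\le C\Lambda\sqrt{m\lambda/N}\le r$. So $800\Lambda y\in\mathcal B_\mu$, and $\|v_T\|_\mu\le1/(400\Lambda)$. Had the process ever stopped, we would have $\|v_T\|_\mu>1/(2\Lambda)$. Hence it never stopped, and $\Phi(v_T)=\sum_t\xi_t$. Take $v=v_T$.
\end{proof}

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}
Assume the event of Proposition~\ref{prop:sample}, and put $\nu^*=\mu+v$. By the choice of $N$, $\|v\|_\infty\le\epsilon/2$. Assume also that $|\bar\ve-\ve|\le C\sqrt{m\lambda/N}$, which by Hoeffding's inequality fails with probability at most $\eta/4$. This bound can be made smaller than any given constant.

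\emph{The solution passes the test.} We have $\nu^*\in\mathcal D$, since $|\re v|,|\im v|\le r/(400\Lambda)$. For real $y$,
\[
L(\mu+y)-L(\mu)=S_\mu(y)+\beta(\bar\ve-\ve)\cdot y .
\]
For $y=\re v\pm J\im v$, we have $\|y\|_\mu\le1/20$, so $S_\mu(y)\le1/20$ and $|y|\le1$. Whenever $\mu+y\in[-2,2]^m$, we have $S_\mu(y)\ge\alpha|y|^2/2$. Hence
\[
Q(\nu^*)\le\frac1{20}+\beta|\bar\ve-\ve|+\frac{\beta^2|\bar\ve-\ve|^2}{2\alpha}\le\frac1{10}.
\]

\emph{Points that pass the test.} The set $\mathcal K=\{\nu\in\mathcal D:Q(\nu)\le1/2\}$ is convex. For $x+iy\in\mathcal K$,
\[
\psi(x+Jy)+\psi(x-Jy)-2\psi(x)\le2Q(x+iy)\le1 ,
\]
so $\|y\|_x\le1/J$. Thus Proposition~\ref{prop:hess} applies at $x+\tau y$ for all complex $|\tau|\le10$. Take $\tau=i$ and note that $\|\Gamma(x)\|\le\beta^2m$ by Lemma~\ref{lem:var}. For all $\delta\in\CC^m$, we get
\begin{equation}\label{eq:sector}
\re\big(\delta^\dagger\Gamma(x+iy)\delta\big)\ge\tfrac12\,\delta^\dagger\Gamma(x)\delta,\qquad |\Gamma(x+iy)\delta|^2\le Cm\,\delta^\dagger\Gamma(x)\delta .
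\end{equation}

\emph{Convergence.} Consider one iteration, and put $\delta=\nu-\nu^*$ and $P=\re(\delta^\dagger g)$. We claim that
\begin{equation}\label{eq:progress}
P\ge c|\delta|^2/m,\qquad |g|^2\le Cm\Lambda^2P .
\end{equation}
In the first branch of line 4, $Q(\nu)>3/10$. Convexity gives $P\ge Q(\nu)-Q(\nu^*)\ge1/5$, while $|\delta|^2\le Cm$ and $|g|^2\le CmJ^2$. In the second branch, $\nu\in\mathcal K$, so the segment from $\nu^*$ to $\nu$ lies in $\mathcal K$ and $g=\int_0^1\Gamma(\nu^*+t\delta)\delta\,dt$. Then \eqref{eq:sector} and \eqref{eq:sc} give $P\ge\alpha|\delta|^2/2$ and $|g|^2\le CmP$. This proves \eqref{eq:progress}.

By the choice of $\gamma$,
\[
|\delta-\gamma g|^2\le|\delta|^2-\gamma P\le(1-c\gamma/m)|\delta|^2 .
\]
Projection onto $\mathcal D$ does not increase the distance to $\nu^*$. So the new distance is at most $(1-c\gamma/m)|\delta|+\gamma|\widehat g-g|$. With a small enough constant in line 5, the distance after $C(m/\gamma)\log(m/\epsilon)$ steps is at most $\epsilon/2$. Then $\|\re\nu-\mu\|_\infty\le\epsilon$.

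\emph{Implementation.} For real $p\in[-3,3]^m$, measuring the $E_\ell$ on the trusted device gives $\nabla\psi(p)$ to inverse-polynomial accuracy with polynomially many calls. Since $\|\Gamma\|\le\beta^2m$ at real points, a Riemann sum of polynomial length gives $\psi(p)-\psi(0)=\int_0^1p\cdot\nabla\psi(tp)\,dt$. Projected gradient descent gives $\min_{[-2,2]^m}L$ to any constant accuracy in polynomially many steps. This provides $Q$ and its gradient.

It remains to compute $\nabla\psi(x+iy)$ for $x+iy\in\mathcal K$. Each coordinate of $\tau\mapsto\nabla\psi(x+\tau y)$ is holomorphic and bounded by $C$ on $|\tau|\le10$. Interpolate it at the real nodes $0,1/q,\dots,1$, and evaluate the interpolating polynomial at $\tau=i$. Hermite's remainder formula bounds the error by $C(\sqrt2/9)^q$. The Lagrange coefficients have total modulus at most
\[
\sum_{j=0}^q\frac{(\sqrt2\,q)^q}{j!\,(q-j)!}\le8^q .
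\]
So $q=O(\log(m/\epsilon))$ nodes and inverse-polynomial accuracy at each node suffice. By Hoeffding's inequality and a union bound, polynomially many calls make all estimates correct except with probability $\eta/4$. The total failure probability is at most $\eta$. \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}
All terms in this section are diagonal, so we treat qubits as classical spins $\pm1$. Let $q$ be a large integer, $M=2^q$ and $B=4q^9$. The notation $\tO(\cdot)$ hides fixed powers of $q$. For $a\subseteq[q]$ and $x\in\{\pm1\}^q$, let $\chi_a(x)=\prod_{i\in a}x_i$. For a function $f$ on $\{\pm1\}^q$, let $\widehat f_a=M^{-1}\sum_xf(x)\chi_a(x)$. We write $*$ for the set $\{1\}$, and call $a$ \emph{ordinary} if $a\ne\emptyset,*$.

We use one standard fact about the nearest-neighbour Ising model on $\ZZ^2$~\cite{FV,DGR}. For large $\beta$, there is $\theta\in[0.9,1]$ with the following property. In any finite region that contains all sites within distance $t$ of the origin, with plus boundary condition, the spin at the origin has mean $\theta+O(e^{-ct})$.

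\subsection*{The Hamiltonian}
Tile a rectangle of $\ZZ^2$ with \emph{cells} of $B\times B$ sites. The rows of cells are labelled $1,\dots,q+1$, and the columns by the nonempty sets $a\subseteq[q]$. A \emph{sheet} over a rectangle of cells consists of one new spin at each site, with a term $ZZ$ for each pair of neighbours.
\begin{itemize}
\item For each $i\le q$, place a sheet $R_i$ over row $i$.
\item For each column $a=\{i_1<\dots<i_k\}$, put $i_{k+1}=q+1$. For $1\le j\le k$, place a sheet $V_{a,j}$ over rows $i_j,\dots,i_{j+1}$ of that column.
\item At each site of the cell $(a,i_j)$, $j\le k$, add the product of the spins of $R_{i_j}$, $V_{a,j}$ and $V_{a,j-1}$ as a term. Omit the last factor if $j=1$.
\end{itemize}
All these \emph{sheet terms} have coefficient $-1$.

Call $(a,q+1)$ an \emph{output cell}. Only one sheet covers it. At a central site of this cell, add a spin $\sigma_a$ and couple it to the sheet with coefficient $-J_0/\beta$, where $\theta\tanh J_0=1/2$. We call all the terms so far \emph{couplings}. Finally, add a \emph{field} term $Z$ on each $\sigma_a$, with coefficient $\mu_a=-h_a/\beta$.

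Each site carries at most three spins. Replacing sites by $2\times2$ blocks gives a qubit Hamiltonian of bounded range with $\tO(M)$ terms. Given $m$, take the largest $q$ for which there are at most $m/2$ terms, so that $m=\tO(M)$. Fill up to $m$ with terms $Z$ on isolated qubits, whose coefficients are zero for now.

\begin{lemma}\label{lem:ideal}
Let $h=0$. Let $E$ be a coupling, and let $a$ be a column such that $E$ touches no output cell other than that of $a$. The joint law of $E$ and all the $\sigma_{a'}$ is within total variation distance $Cm^2e^{-cB}$ of an \emph{ideal law} of the following form. We have $\sigma_{a'}=\chi_{a'}(x)\zeta_{a'}$, where $x$ is uniform on $\{\pm1\}^q$ and each $\zeta_{a'}$ is a sign with mean $1/2$. The vector $x$, the pair $(E,\zeta_a)$ and the remaining $\zeta_{a'}$ are mutually independent.
\end{lemma}
\begin{proof}
\emph{A Peierls bound.} Summing out the $\sigma_{a'}$ does not affect the sheets. For a set $F$ of sheet terms,
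\[
\Pr[\text{all terms in $F$ equal }-1]\le e^{-\beta|F|}\,\EE\,e^{-\beta\sum_{E'\in F}E'}\le e^{-\beta|F|}.
\]
Indeed, the expectation is the ratio of the partition functions without and with $F$. The partition function is a power series in the ferromagnetic strengths with nonnegative coefficients, so the ratio is at most $1$.

Call a site \emph{bad} if a sheet term acting there equals $-1$, and \emph{good} otherwise. At most $13$ sheet terms act at a site, and each acts on at most two sites. So $t$ given sites are all bad with probability at most $(13e^{-\beta/2})^t$. There are at most $m8^t$ self-avoiding paths of $t$ sites with diagonal steps allowed. For large $\beta_0$, outside an event of probability $me^{-B}$, no such path of $B/4$ sites is entirely bad. By planar duality, every rectangle in the tiling with both sides at least $B/4$ is then crossed in both directions by nearest-neighbour paths of good sites. Call this event $\mathcal G$.

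\emph{The hidden bits.} Within a sheet, the spin is constant along a good path, and horizontal crossings meet vertical ones. So on $\mathcal G$, all good crossings of a sheet, and of each of its cells, carry one spin. Call it the \emph{value} of the sheet. Let $x_i$ be the value of $R_i$. The product term equals $+1$ at any site of a good crossing of the cell $(a',i_j)$. By induction, $V_{a',j}$ has value $x_{i_1}\cdots x_{i_j}$. In particular, the sheet over the output cell of $a'$ has value $\chi_{a'}(x)$. Off $\mathcal G$, let $x_i$ be the spin at a fixed corner of $R_i$.

\emph{The noise.} In the output cell of $a'$, take the outermost nearest-neighbour circuit of equal spins that surrounds the central square of side $B/2$. Let $\zeta_{a'}$ be $\sigma_{a'}$ times the spin of this circuit, or $1$ if there is no such circuit. On $\mathcal G$ a circuit exists, since the four border strips have good crossings. Every such circuit meets a good crossing of the cell that runs through the central square. Hence $\sigma_{a'}=\chi_{a'}(x)\zeta_{a'}$ on $\mathcal G$.

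\emph{Independence.} For $x'\in\{\pm1\}^q$, multiply each $R_i$ by $x'_i$, each $V_{a',j}$ by $x'_{i_1}\cdots x'_{i_j}$, and each $\sigma_{a'}$ by $\chi_{a'}(x')$. This preserves every coupling and every $\zeta_{a'}$, and it multiplies $x$ by $x'$. So $x$ is uniform and independent of $(E,\zeta)$.

Whether a given circuit is the outermost one does not depend on the spins strictly inside it. Condition on the circuits of all $a'\ne a$ and on all spins not strictly inside them. This fixes $E$ and $\zeta_a$. When these circuits all exist, the Markov property and the Ising fact show that the other $\zeta_{a'}$ are conditionally independent, with means $1/2+O(e^{-cB})$. The same argument in the cell of $a$ gives $\EE\zeta_a=1/2+O(me^{-cB})$. Correcting these means to $1/2$ and discarding the complement of $\mathcal G$ costs at most $Cm^2e^{-cB}$ in total variation.
\end{proof}

\subsection*{Two priors}
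We use the moment-matching method of~\cite{LNS,CL}. The function $\Psi(t)=\frac32t+\frac12e^t$ is an increasing bijection of $\RR$. Fix $s\in\{\pm1\}$. Independently for each $x\in\{\pm1\}^q$, draw $j$ uniformly from $\{0,\dots,q-1\}$ and set
\[
\phi(x)=\begin{cases}2j\pi/q,&x_1=s,\\(2j+1)\pi/q,&x_1=-s,\end{cases}\qquad
f(x)=\Psi(\log2q)-q^4(1-\cos\phi(x)),\qquad g=\Psi^{-1}\circ f .
\]
The fields are
\[
h_a=2\widehat g_a\quad(a\text{ ordinary}),\qquad h_*=-s\artanh(1/2).
\]

The average of a trigonometric polynomial of degree less than $q$ over $q$ equally spaced angles equals its average over the circle. So the two possible laws of $f(x)$ have the same moments of orders $1,\dots,q-1$.

For large $q$, we have $|f|,|g|\le2q^4$. If $\phi(x)=0$, which requires $x_1=s$, then $e^{g(x)}=2q$. Otherwise $1-\cos\phi(x)\ge2/q^2$, and so $g(x)\le\frac23f(x)\le-q^2$. Put $W=e^g$. Then $\EE\widehat W_\emptyset=1+O(e^{-q^2})$ and $\EE\widehat f_*=0$. The law of $\phi(x)$ depends only on $x_1$, so all ordinary Fourier coefficients of $f$, $g$ and $W$ have mean zero. By Hoeffding's inequality, with probability $1-o(1)$,
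\begin{equation}\label{eq:typical}
\widehat f_a,\ \widehat g_a,\ \widehat W_a=\tO(M^{-1/2})\ \text{ for all ordinary }a,\qquad \widehat f_*,\ \widehat W_\emptyset-1=\tO(M^{-1/2}).
\end{equation}
On this event $\mu\in[-1,1]^m$. Also $|\widehat g_*|\le1$, because $\widehat f_*=\frac32\widehat g_*+\frac12\widehat W_*$ and $|\widehat W_*|\le\widehat W_\emptyset$.

\begin{lemma}\label{lem:means}
With prior probability $1-o(1)$, we have $|\ve-\ve^\circ|=\tO(M^{-1/2})$. Here $e^\circ_a=\widehat f_a$ for the ordinary field terms, and all other entries of $\ve^\circ$ are constants that depend on neither $s$ nor $f$.
\end{lemma}
\begin{proof}
The isolated terms have mean zero. For any other term, the Gibbs mean is obtained by reweighting the zero-field law by $e^{h\cdot\sigma}$.

\emph{Reduction to the ideal law.} Let $P$ and $\widetilde P$ be the true and ideal laws of $(E,\sigma)$ in Lemma~\ref{lem:ideal}, and put $\Xi=\sum_{E,\sigma}|P-\widetilde P|\,e^{h\cdot\sigma}$. Each $\sigma_a$ has mean zero under both laws, so both normalizing constants are at least $1$ by Jensen's inequality. Hence the two reweighted means of any sign differ by at most $2\Xi$.

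For fixed $\sigma$, the sum of $h_a\sigma_a$ over ordinary $a$ has prior mean zero. It has the form $\sum_xk(x)g(x)$, where $\sum_xk(x)^2\le4$ by Parseval's identity. Hoeffding's lemma gives $\EE e^{h\cdot\sigma}\le2e^{8q^8}$, so $\EE\,\Xi\le Cm^2e^{8q^8-cB}$. Since $B=4q^9$, with probability $1-o(1)$ every mean is within $1/m$ of its ideal value. It remains to compute the ideal values under \eqref{eq:typical}.

\emph{The hidden bits.} Put $t_a=\tanh h_a$. After reweighting, $x$ has law
\[
p(x)\propto\prod_{a\ne\emptyset}\big(1+\tfrac12t_a\chi_a(x)\big)\propto\exp\Big(\sum_{a\ne\emptyset}\artanh(t_a/2)\chi_a(x)\Big).
\]
For ordinary $a$, we have $\artanh(t_a/2)=\widehat g_a+\tO(M^{-3/2})$. Hence
\[
p(x)\propto\exp\big(g(x)+\gamma_0x_1+\tO(M^{-1/2})\big)\qquad\text{for some }|\gamma_0|\le2 .
\]
All points with $\phi(x)=0$ have $x_1=s$, and all other points have $W(x)\le e^{-q^2}$. So $\gamma_0$ cancels in the normalization, up to negligible terms, and $Mp(x)=W(x)+\tO(M^{-1/2})$ uniformly in $x$. Write $\langle\cdot\rangle$ for the average under $p$. Then, using Parseval's identity for the first bound,
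\begin{equation}\label{eq:parseval}
\sum_a\big(\langle\chi_a\rangle-\widehat W_a\big)^2=\tO(1/M),\qquad p(x_1\ne s)=O(e^{-q^2}).
\end{equation}
In particular, $\langle\chi_a\rangle=\tO(M^{-1/2})$ for ordinary $a$.

\emph{Field terms.} Given $x$, the reweighted mean of $\sigma_a$ is
\[
\frac{t_a+\frac12\chi_a}{1+\frac12t_a\chi_a}=\frac{\frac34t_a+\frac12(1-t_a^2)\chi_a}{1-\frac14t_a^2}.
\]
For ordinary $a$, its average is $\frac32\widehat g_a+\frac12\langle\chi_a\rangle+\tO(1/M)$. Since $\widehat f_a=\frac32\widehat g_a+\frac12\widehat W_a$, \eqref{eq:parseval} shows that these averages are within $\tO(M^{-1/2})$ of $(\widehat f_a)$ in Euclidean norm. For $a=*$, we have $t_*=-s/2$, and the conditional mean vanishes when $x_1=s$. So we take $e^\circ_*=0$.

\emph{Couplings.} Let $E$ and $a$ be as in Lemma~\ref{lem:ideal}. Given $x$, the reweighted mean of $E$ is
\[
\EE_{\widetilde P}E+\operatorname{Cov}_{\widetilde P}(E,\zeta_a)\,\frac{t_a\chi_a}{1+\frac12t_a\chi_a}.
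\]
For ordinary $a$, the second term has average $O(|t_a\langle\chi_a\rangle|+t_a^2)=\tO(1/M)$. For $a=*$, we have $t_*\chi_*=-1/2$ whenever $x_1=s$, whatever the value of $s$. In both cases the mean is within $\tO(1/M)$ of a constant. There are $\tO(M)$ couplings, which completes the proof.
\end{proof}

\subsection*{Indistinguishability}
Suppose that $N\le M/q^{C_1}$ for a large constant $C_1$. We show that the laws of the data under $s=1$ and $s=-1$ are at total variation distance $o(1)$.

Let $\mathcal N$ denote a standard Gaussian. Define $\ve'$ from $\ve^\circ$ by replacing each ordinary entry with
\[
e'_a=\EE\operatorname{sign}\big(\sqrt{\pi/2}\,\widehat f_a+\mathcal N\big)=\widehat f_a+O(|\widehat f_a|^3).
\]
By \eqref{eq:typical} and Lemma~\ref{lem:means}, $|\ve-\ve'|=\tO(M^{-1/2})$ with probability $1-o(1)$. Flipping a spin changes the energy by at most a constant, so $|e_\ell|\le1-c$ for every term. The data consist of independent signs. The relative entropy of $N$ rounds with means $\ve'$ from $N$ rounds with means $\ve$ is therefore at most
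\[
N\sum_\ell\frac{(e_\ell-e'_\ell)^2}{1-e_\ell^2}=o(1).
\]
By Pinsker's inequality, we may replace $\ve$ by $\ve'$.

Data with means $\ve'$ can be generated, without knowing $s$ or $f$, from $N$ independent Gaussian vectors with mean $\sqrt{\pi/2}\,(\widehat f_a)_{a\subseteq[q]}$ and identity covariance. Their average is a sufficient statistic. After an orthogonal Walsh transform, it is equivalent to the independent observations
\[
\vartheta(x)+\mathcal N,\qquad \vartheta(x)=\sqrt{\pi N/(2M)}\,f(x)\in[-\tfrac14,\tfrac14],\qquad x\in\{\pm1\}^q .
\]
They remain independent under either prior. Relative to the standard Gaussian, one observation has density $\sum_j\EE[\vartheta^j]\,\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norm $j!$. The moments of order less than $q$ do not depend on $s$. So the squared $L^1$ distance between the two laws of one observation is at most
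\[
\sum_{j\ge q}\frac{(2\cdot4^{-j})^2}{j!}\le5M^{-4}.
\]
Summing the distances over the $M$ observations gives $o(1)$, as claimed.

On the other hand, $\mu_*=s\artanh(1/2)/\beta$ and $\artanh(1/2)>1/2$. An estimator with accuracy $\epsilon\le1/(2\beta)$ and failure probability $1/3$ would recover $s$ from the sign of $\widehat\mu_*$ with probability at least $2/3-o(1)$ under both priors. This is impossible, so $N>M/q^{C_1}\ge cm/\log^Cm$.

Finally, set $h=0$ and give the coefficient $3\epsilon$ to one of the at least $m/2$ isolated terms, and zero to the rest. An $\epsilon$-accurate estimate identifies that term. Each such choice has relative entropy at most $N\tanh^2(3\beta\epsilon)\le9N\beta^2\epsilon^2$ from the law of the data when all isolated coefficients vanish. Fano's inequality gives $N\ge c\epsilon^{-2}\log m$, as in~\cite{HKT}. The two bounds together prove Theorem~\ref{thm:lower}. \qed

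\end{document}
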